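# Kappa-Weighted Regression for Compliers with Many Covariates: A Convexity Threshold and a Cauchy Phase

Claude

*Autonomous unpublished manuscript*

**Summary.** Abadie's weights identify a regression model on compliers, but some of them are negative. This study asks what the weighted least squares estimator converges to when the number of covariates is proportional to the sample size. For Gaussian nuisance covariates, each weight $\kappa$ acts as $\kappa/(1+t\kappa)$, where $t$ solves a scalar equation. Below an explicit threshold, $t$ is real and the estimator has a deterministic bias. Beyond it, the loss is non-convex and $t$ can be complex. The estimator then has a non-degenerate limit without any rescaling. This limit is derived from a matrix Cauchy law and has no mean. In a fair lottery with 24% compliers, the Cauchy phase covers all ratios $p/n$ between 0.015 and 0.985. Adjusted weights are shown to restore convexity and root-$n$ normality, and the exact range of $p/n$ in which a convex and consistent weighting exists is determined.

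**Keywords:** causal inference; high-dimensional data; instrumental variable; matrix Cauchy distribution; non-convexity.

## 1. Introduction

**1.1 Overview.** With a binary instrument, the regression of an outcome on treatment and covariates among compliers minimizes a weighted population loss (Abadie, 2003). The weight is negative whenever the treatment differs from the instrument. Qiu, Tao and Zhou (2021) developed estimation and inference for this model with high-dimensional covariates. They observed that the sample loss can be non-convex and its unconstrained solution unstable. For this reason, they used a lasso with a side constraint, under sparsity assumptions.

The present study examines the instability itself. How many covariates does it take to destroy convexity, and what does Abadie's estimator estimate before and after that point? The questions are answered for the linear model with $p/n\to\rho\in(0,1)$, a known instrument propensity score and an instrument of fixed strength. No sparsity is assumed.

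There are three contributions. (i) The convexity threshold is located, and the bias below it is computed. This bias can exceed that of ordinary least squares (OLS) while the loss is still convex. (ii) The exact limit distribution is obtained in the phase where the estimator does not concentrate. This is the main result. (iii) A sharp threshold $\rho^*$ is found below which, and only below which, weights that do not use the outcome can give a strongly convex loss and a consistent estimator.

**1.2 Related literature.** Under exogeneity, OLS remains consistent for a treatment coefficient when $p$ is proportional to $n$ (Cattaneo et al., 2018). High-dimensional methods for local treatment effects have instead relied on sparsity (Belloni et al., 2017; Qiu et al., 2021). The closest statistical work is Celentano and Wainwright (2023), who studied missing data in the proportional regime and adjusted inverse propensity weights for degrees of freedom. The adjustment in Section 3 is of the same kind. Their weights are positive, so the phase in (ii) does not arise. Random limits are also familiar from weak instruments (Staiger and Stock, 1997), but the share of compliers here does not shrink.

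The spectrum of a Gram matrix with signed weights was studied by Silverstein and Bai (1995), Silverstein and Choi (1995) and Fan and Johnstone (2022). Contribution (i) follows from their results by standard arguments. Contribution (ii) requires inverting this matrix when zero lies inside its limiting spectrum. Scalar Cauchy limits for resolvents at real points are well understood (Aizenman and Warzel, 2015). However, a regression coefficient depends on the joint law of diagonal and off-diagonal entries. Brouwer (1995) proposed the matrix Cauchy law as the universal joint limit. It was established for unitarily invariant ensembles by Fyodorov et al. (2013), and Fyodorov and Nock (2015) obtained partial results for the Gaussian orthogonal ensemble. Here it is proved, in total variation, for real indefinite Gram matrices. The proof combines the Kac–Rice method (Azaïs and Wschebor, 2009) with a known duality for moments of determinants (see Desrosiers, 2009).

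**1.3 Organization.** Section 2 gives the model and Section 3 the estimators. Section 4 states the results. Section 5 evaluates the thresholds for the Oregon Health Insurance Experiment, and Section 6 discusses limitations. All proofs are in the Supplementary Material (SM).

## 2. Model and Background

### 2.1. Assumptions and Identification

The data are $n$ independent copies of an outcome $Y$, a binary treatment $D$, a binary instrument $Z$ and covariates $X$. Compliers are the units with $D(1)>D(0)$.

**Assumption 1.** $D=D(Z)$ and $Y=Y(D)$. Given $X$, the vector $\{Y(0),Y(1),D(0),D(1)\}$ is independent of $Z$. Moreover, $D(1)\ge D(0)$ and $\mathbb P\{D(1)>D(0)\mid X\}>0$.

Write $X=(U^{\rm T},G^{\rm T})^{\rm T}$, where $U$ has fixed dimension and contains a constant, and $G\in\mathbb R^p$. Let $W=(D,U^{\rm T})^{\rm T}$, or $W=(U^{\rm T},DU^{\rm T})^{\rm T}$ for heterogeneous effects. The linear model on compliers is
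$$Y=W^{\rm T}\theta_0+G^{\rm T}\beta_0+\varepsilon,\qquad \mathbb E\{\varepsilon\mid X,D,D(1)>D(0)\}=0, \tag{2.1}$$
with $\beta_0$ arbitrary. Put $v=(W^{\rm T},\varepsilon)^{\rm T}\in\mathbb R^k$.

**Assumption 2.** $G\sim N(0,I_p)$ is independent of $\{U,Z,D(0),D(1),\varepsilon\}$, whose law does not depend on $n$. The matrix $\mathbb E(vv^{\rm T})$ is finite and positive definite, and $p/n\to\rho\in(0,1)$.

**Assumption 3.** The score $\pi=\pi(U)=\mathbb P(Z=1\mid X)$ is known and bounded away from 0 and 1, and $\mathbb P(D\ne Z)>0$.

Define
$$\kappa^{(0)}=\frac{(1-D)(\pi-Z)}{\pi(1-\pi)},\qquad \kappa^{(1)}=\frac{D(Z-\pi)}{\pi(1-\pi)},\qquad \kappa=(1-\pi)\kappa^{(0)}+\pi\kappa^{(1)} .$$
Then $\kappa=1$ if $D=Z$, and otherwise $\kappa$ lies in a compact subset of $(-\infty,0)$. Let $-\kappa_*$ be the smallest point of its support.

Let $q_z=\mathbb P\{D(z)=1\mid U\}$. Then $\mathbb E(\kappa^{(j)}\mid U)=q_1-q_0$, and $s=\mathbb E\kappa$ is the share of compliers. For bounded positive functions $\phi_0,\phi_1$, call $u=\phi_0(U)\kappa^{(0)}+\phi_1(U)\kappa^{(1)}$ a *complier weight*. Theorem 3.1 of Abadie (2003) gives
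$$\mathbb E(uW\varepsilon)=0\quad\text{and}\quad M_u:=\mathbb E(uWW^{\rm T})\succ0 . \tag{2.2}$$

### 2.2. Connection to Existing Models

Suppose the non-constant covariates are Gaussian with any nonsingular covariance. Suppose also that the instrument, the compliance type and the error depend on them through finitely many linear indices with a fixed joint law. This is the type of design simulated by Qiu et al. (2021), and the indices may be dense. Assumption 2 then holds with the indices in $U$ and their whitened complement as $G$. Least squares is equivariant, so the regression on $(D,X)$ can be computed without knowing this decomposition.

## 3. Estimation Method

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $c,C$ are positive constants that may change between occurrences. For weights $w_i$, let $(\hat\theta_w,\hat\beta_w)$ be the stationary point of
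$$\mathcal L_w(\theta,\beta)=n^{-1}\sum_{i=1}^nw_i(Y_i-W_i^{\rm T}\theta-G_i^{\rm T}\beta)^2 .$$
The loss is called strongly convex if the smallest eigenvalue of its Hessian exceeds a positive constant independent of $n$. Abadie's estimator $(\hat\theta,\hat\beta)$ uses $w_i=\kappa_i$.

Let $K={\rm diag}(w_i)$, and let $V$ and $\mathbf G$ have rows $v_i^{\rm T}/\sqrt n$ and $G_i^{\rm T}$. Put
$$A=\mathbf G^{\rm T}K\mathbf G,\qquad B=A^{-1}\mathbf G^{\rm T}KV,\qquad S_n=V^{\rm T}K(V-\mathbf GB).$$
For a $k\times k$ matrix $S$ partitioned like $v$, write $\mathcal B(S)=S_{WW}^{-1}S_{W\varepsilon}$. The normal equations give
$$\hat\theta_w-\theta_0=\mathcal B(S_n),\qquad \hat\beta_w-\beta_0=\sqrt n\,B\,(-\mathcal B(S_n)^{\rm T},1)^{\rm T}. \tag{3.1}$$

For a bounded weight $w=w(Z,D,U)$, define
$$h_w(z)=\mathbb E\frac{zw}{1+zw},\qquad \Omega_w(z)=\mathbb E\frac{w\,vv^{\rm T}}{1+zw}$$
at all complex $z$ such that $1+zx\neq0$ for every $x$ in the support of $w$. A solution of
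$$h_w(t)=\rho \tag{3.2}$$
is a *stable root* if it is real and $t\,h_w'(t)>0$. It is a *complex root* if ${\rm Im}\,t<0$, in which case ${\rm Im}\,\Omega_\kappa(t)\succ0$. The subscript is dropped for $w=\kappa$.

At a stable root, fitting $\beta$ turns $w$ into the effective weight $w/(1+tw)$. To make the effective weight equal a complier weight $u$, use
$$w_i=\frac{u_i}{1-t_nu_i},\qquad t_n=\frac{p}{\sum_ju_j}. \tag{3.3}$$
Two choices are of interest. The first is $u=\kappa$. The second, which requires knowledge of $q_0$ and $q_1$, is
$$u^*=\sum_{j=0}^1\frac{(q_1-q_0)\kappa^{(j)}}{\mathbb E\{(\kappa^{(j)})^2\mid U\}},\qquad\text{with}\quad \rho^*=\mathbb Eu^*=\mathbb E\sum_{j=0}^1\frac{(q_1-q_0)^2}{\mathbb E\{(\kappa^{(j)})^2\mid U\}} .$$

## 4. Asymptotic Results

Let $\rho_-=\sup\{h(z):0<z<1/\kappa_*\}$.

**Theorem 1.** Suppose Assumptions 1–3 hold.

(i) If $\rho>\rho_-$, the Hessian of $\mathcal L_\kappa$ has at least $cn$ negative eigenvalues with probability tending to 1.

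(ii) If $t$ is a stable root and $\Omega_{WW}(t)$ is invertible, then $\hat\theta-\theta_0\to\mathcal B\{\Omega(t)\}$ in probability, and $|\hat\beta-\beta_0|=O_p(1)$.

(iii) If $\rho<\rho_-$, there is a stable root $t\in(0,1/\kappa_*)$. With probability tending to 1, $\mathcal L_\kappa$ is strongly convex if $\Omega_{WW}(t)\succ0$, and is non-convex if $\Omega_{WW}(t)$ has a negative eigenvalue.

Below the threshold, the effective weights shrink the positive values of $\kappa$ and inflate the negative ones. The non-compliers are therefore subtracted too heavily.

The next theorem is the main result. For a complex symmetric $k\times k$ matrix $\Omega$ with ${\rm Im}\,\Omega\succ0$, the *matrix Cauchy law* $\mathcal C(\Omega)$ has density proportional to $|\det(S-\Omega)|^{-(k+1)}$ on the real symmetric matrices.

**Theorem 2.** Suppose Assumptions 1–3 hold and $t$ is a complex root for $\kappa$. Then $S_n$ converges in total variation to $S\sim\mathcal C\{\Omega(t)\}$, and hence
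$$\hat\theta-\theta_0\ \to\ \mathcal B(S)\quad\text{in distribution}.$$
Moreover, $|\hat\beta-\beta_0|/\sqrt n$ is bounded away from 0 and $\infty$ in probability.

Each coefficient has an explicit limit. Fix a coordinate $j$, and let $\omega$ be the $2\times2$ Schur complement of $\Omega(t)$ that retains $W_j$ and $\varepsilon$. Put
$$\zeta=\omega_{12}/\omega_{11},\qquad \sigma^2=\det({\rm Im}\,\omega)/(3|\omega_{11}|^2)>0 .$$
Thus $\zeta$ is the $j$th population regression coefficient of $\varepsilon$ on $W$ under the complex weight $\kappa/(1+t\kappa)$.

**Corollary 1.** Under the conditions of Theorem 2,
$$\hat\theta_j-\theta_{0,j}\ \to\ {\rm Re}\,\zeta+({\rm Im}\,\zeta)\,T_1+\sigma(1+T_1^2)^{1/2}\,T_3\quad\text{in distribution},$$
where $T_1$ is standard Cauchy and $T_3$ is an independent Student variable with three degrees of freedom.

The limit has no mean. By reparametrization, the corollary applies to any nonzero linear combination of $\theta_0$, including a covariate-specific treatment effect. The next result shows that the two kinds of root cover essentially all cases.

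**Proposition 1.** Suppose also that $\mathbb E(\kappa-x)^{-2}=\infty$ for every $x$ in the support of $\kappa$. Then all but countably many $\rho\in(0,1)$ admit a stable root or a complex root. There is a complex root for every $\rho$ in some interval $(\rho_-,\rho_-+c)$.

The condition holds if $\pi$ takes finitely many values. It also holds if the negative values of $\kappa$ are supported on an interval with a density bounded below.

**Example 1.** Fair lottery. If $\pi=1/2$, then $\kappa=\pm1$ and (3.2) becomes
$$(1-\rho)t^2-st+\rho=0 .$$
Put $\rho_\pm=\{1\pm(1-s^2)^{1/2}\}/2$, so that $\rho_-\approx s^2/4$ for small $s$. The smaller root is stable for $\rho<\rho_-$. There is a complex root throughout $(\rho_-,\rho_+)$. The larger root is stable for $\rho>\rho_+$, so the estimator concentrates again, at a saddle point of the loss.

The effective weight is proportional to $\kappa-t$, and the bias in both stable phases is
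$$-t\,[\mathbb E\{(\kappa-t)WW^{\rm T}\}]^{-1}\mathbb E(W\varepsilon).$$
It vanishes only if OLS is consistent, and it tends to the OLS bias as $\rho\to1$. If $W=(D,1)^{\rm T}$ and always-takers and never-takers are equally frequent, it equals $-t/(s-t)$ times the OLS bias. This factor tends to $-(1-s^2)^{-1/2}$ as $\rho\uparrow\rho_-$. Hence Abadie's estimator becomes more biased than OLS, in the opposite direction, before convexity fails.

Now consider the adjusted weights.

**Theorem 3.** Suppose Assumptions 1–3 hold and $\mathbb E(\varepsilon^2|W|^2)<\infty$. Let $u=\kappa$ or $u=u^*$, and assume $\rho<(\mathbb Eu)^2/\mathbb Eu^2$. With the weights (3.3), $\mathcal L_w$ is strongly convex with probability tending to 1, and $\sqrt n(\hat\theta_w-\theta_0)\to N(0,M_u^{-1}V_uM_u^{-1})$ in distribution. Here $H=\mathbb E(u^2vv^{\rm T})$ and
$$V_u=\mathbb E(u^2\varepsilon^2WW^{\rm T})+\frac{\rho}{(\mathbb Eu)^2-\rho\,\mathbb Eu^2}\,(H_{\varepsilon\varepsilon}H_{WW}+H_{W\varepsilon}H_{\varepsilon W}).$$

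**Theorem 4.** Fix the law of $\{U,Z,D(0),D(1)\}$ and consider all outcome laws satisfying (2.1) and Assumptions 1–3. The following are equivalent.

(a) There is a bounded weight $w(Z,D,U)$ such that, under each of these laws, $\hat\theta_w$ is consistent and $\mathcal L_w$ is strongly convex with probability tending to 1.

(b) $\rho<\rho^*$.

In a fair lottery, the choice $u=\kappa$ works for $\rho<s^2$, which is about four times $\rho_-$ when $s$ is small. In the same setting, $\rho^*=\mathbb E\{{\rm Corr}^2(D,Z\mid U)\}$. Thus the number of covariates must be below $n$ times the average first-stage $R^2$.

## 5. Case Study

Qiu et al. (2021) reported a first-stage coefficient of 0.24 for the Oregon experiment, with about half of the respondents selected by the lottery. They used 860 polynomial terms with 3374 to 4537 observations, and 988 terms with 1614 observations. The ratio $p/n$ thus ranges from 0.19 to 0.61.

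As an illustration, consider a fair lottery with constant $q_0,q_1$ and $s=0.24$. Then $(\rho_-,\rho_+)=(0.0146,0.9854)$, which contains all these ratios. For $n=3374$, the threshold $\rho_-$ corresponds to 49 covariates. The adjusted weights with $u=\kappa$ allow 194. Since $\rho^*\le s/(2-s)=0.136$, no weighting covered by Theorem 4 allows more than about 460. The actual covariates are not Gaussian, so these figures are only indicative. They suggest that regularization was indispensable in that analysis.

## 6. Discussion

The proofs condition on everything except $\mathbf G$. Hence Theorems 1 and 2 also cover a uniformly consistent propensity score estimated without using $\mathbf G$. If $D$ is interacted with all covariates, the regression separates into two arms. The same proofs then apply in each arm, with expectations conditional on $D=d$ and with $\rho/\mathbb P(D=d)$ in place of $\rho$, provided Assumption 2 holds within the arm.

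Non-Gaussian nuisance covariates, nonlinear links, the boundaries between phases and the estimation of $V_u$ are not treated. Theorem 4 is a statement about weighted least squares and is not a minimax bound. In particular, it does not cover the nonnegative weights $\mathbb E(\kappa\mid Y,D,X)$ of Abadie et al. (2002), which depend on the outcome law.

---

# Supplementary Material

Condition on the sequence $(U_i,Z_i,D_i,\varepsilon_i)$, so that $K$ and $V$ are deterministic. Almost surely, for every continuous $f$,
$$n^{-1}{\rm tr}f(K)\to\mathbb Ef(w),\qquad V^{\rm T}f(K)V\to\mathbb E\{f(w)vv^{\rm T}\}.$$
In addition, the rows of $V$ tend to zero uniformly, and so do the distances from the $w_i$ to the support of $w$. Let $h_n$ be the empirical version of $h_w$, and put $P_z=(I+zK)^{-1}$ and $\Omega_n(z)=V^{\rm T}KP_zV$. For a simple root $t$ of (3.2), let $t_n\to t$ solve $h_n(t_n)=p/n$.

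## 1 Proof of Theorem 1

Three published facts are used.

(F1) The spectral distribution of $A/p$ converges to a deterministic law $\mu$ (Silverstein and Bai, 1995).

(F2) Let $\psi(m)=\{h_w(m)-\rho\}/(\rho m)$. A real $x$ lies outside the support of $\mu$ if and only if $x=\psi(m)$ for a real $m\ne0$ in the domain of $h_w$ with $\psi'(m)>0$. In that case $m=\int(y-x)^{-1}\mu(dy)$ (Silverstein and Choi, 1995). The same holds for the law $\mu_n$ defined from $h_n$ and $p/n$.

(F3) For any $\delta,C>0$ and all large $n$, every eigenvalue of $A/p$ is within $\delta$ of the support of $\mu_n$ with probability at least $1-n^{-C}$. This is the theorem on eigenvalues outside the support in Fan and Johnstone (2022), which allows bounded weights of either sign.

**Lemma S1.** Let $t$ be a stable root for $w$. Put $u=w/(1+tw)$, $H=\mathbb E(u^2vv^{\rm T})$ and $\nu=t/h_w'(t)$.

(i) $S_n\to\Omega_w(t)$ and $nB^{\rm T}B\to\nu H$ in probability.

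(ii) If $t>0$ and $1+tw>0$, then $A\succeq cnI$ with probability tending to 1.

(iii) For symmetric $\Theta$, the variable $\Xi=\sqrt n\,{\rm tr}[\Theta\{S_n-\Omega_n(t_n)\}]$ converges in distribution to $N\{0,2\nu\,{\rm tr}(\Theta H\Theta H)\}$.

*Proof. Part (i):* We have $\psi(t)=0$ and $\psi'(t)=1/(\rho\nu)>0$. By (F2), a fixed neighborhood of zero is outside the support of $\mu_n$ for large $n$. The same holds after deleting any row. Let $A_i=A-w_iG_iG_i^{\rm T}$. By (F3), $\|A^{-1}\|$ and all $\|A_i^{-1}\|$ are at most $C/n$, with probability $1-O(n^{-10})$. Then (F1) and (F2) give
$$T:={\rm tr}A^{-1}\to t,\qquad n\,{\rm tr}A^{-2}\to\nu .$$

The difference $A_i^{-1}-A^{-1}$ has rank at most one. Concentration of Gaussian quadratic forms therefore gives $G_i^{\rm T}A_i^{-1}G_i\to t$ and $nG_i^{\rm T}A_i^{-2}G_i\to\nu$, uniformly in $i$.

Let $L=I-\mathbf GA^{-1}\mathbf G^{\rm T}K$, $Q=KL$ and $\tilde Q=nK\mathbf GA^{-2}\mathbf G^{\rm T}K$. Both $Q$ and $\tilde Q$ have norm $O_p(1)$. By the Sherman–Morrison formula, uniformly in $i$,
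$$Q_{ii}=\frac{w_i}{1+w_iG_i^{\rm T}A_i^{-1}G_i}=\frac{w_i}{1+tw_i}+o_p(1),\qquad \tilde Q_{ii}=Q_{ii}^2\{\nu+o_p(1)\}.$$

Multiplying the rows of $\mathbf G$ by independent random signs $e_i$ preserves its law and multiplies $Q_{ij}$ by $e_ie_j$. For deterministic $x,y$, the variance of $\sum_{i\ne j}e_ie_jx_iy_jQ_{ij}$ given $\mathbf G$ is at most $2|x|^2\max_jy_j^2\,\|Q\|^2$. The same bound holds for $\tilde Q$. Hence only the diagonals contribute to $S_n=V^{\rm T}QV$ and $nB^{\rm T}B=V^{\rm T}\tilde QV$, which proves (i). With $P=P_{t_n}$, the same argument gives
$$V^{\rm T}QPKV\to H,\qquad n^{-1}{\rm tr}(PQ)\to h_w'(t). \tag{S.1.1}$$

*Part (ii):* The function $h_n$ is concave on $[0,t_n]$ and $h_n'(t_n)>0$. So the empirical version of $\psi$ has positive derivative on $(0,t_n]$ and maps this interval onto $(-\infty,0]$. Apply (F2), (F3) and the gap around zero.

*Part (iii):* Take a Lipschitz cutoff $\eta(\mathbf G)\in[0,1]$ that equals 1 with probability $1-O(n^{-10})$ and vanishes unless $\|A^{-1}\|\le C/n$ and $\|\mathbf G\|\le C\sqrt n$. For deterministic $x,y$ of bounded norm, let $b=A^{-1}\mathbf G^{\rm T}Ky$. Its differential is
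$$db=A^{-1}(d\mathbf G)^{\rm T}Qy-A^{-1}\mathbf G^{\rm T}K(d\mathbf G)b .$$
Apply Gaussian integration by parts to $(Px)^{\rm T}\mathbf Gb=x^{\rm T}P(I-L)y$. The first term of $db$ contributes $Tx^{\rm T}PQy$, and the second contributes $O(1/n)$. Since $P(I-L)-t_nPQ=P-L$, every smooth $\Phi$ with $|\Phi|\le1$ satisfies
$$\mathbb E\big[\eta\Phi\{x^{\rm T}(P-L)y-(T-t_n)x^{\rm T}PQy\}\big]=\mathbb E\big(\eta\,\partial_{Pxb^{\rm T}}\Phi\big)+O(1/n), \tag{S.1.2}$$
where $\partial_\Delta$ is the derivative in $\mathbf G$ along $\Delta$.

Take $\Phi=1$, let $x=y$ run over the coordinate vectors, and average. Because ${\rm tr}P={\rm tr}L=n-p$, this gives $\mathbb E\{\eta(T-t_n){\rm tr}(PQ)/n\}=O(1/n)$. On the support of $\eta$ we have $|\nabla T|\le C/n$, so the Poincaré inequality gives ${\rm Var}\{\eta(T-t_n)\}=O(n^{-2})$. By (S.1.1) and $h_w'(t)\neq0$, it follows that $\mathbb E(\eta|T-t_n|)=O(1/n)$.

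Next take $\Phi=e^{{\rm i}\lambda\Xi}$. Sum (S.1.2) over corresponding columns $x$ of $KV\Theta$ and $y$ of $V$. The directions add up to $\Delta=PKV\Theta B^{\rm T}$, and $\partial_\Delta S_n=-V^{\rm T}Q\Delta B-B^{\rm T}\Delta^{\rm T}QV$. Part (i) and (S.1.1) yield
$$\mathbb E(\eta\,\Xi e^{{\rm i}\lambda\Xi})=2{\rm i}\lambda\nu\,{\rm tr}(\Theta H\Theta H)\,\mathbb E(\eta e^{{\rm i}\lambda\Xi})+o(1),$$
locally uniformly in $\lambda$. Solving this differential equation for the characteristic function proves (iii). □

*Proof of Theorem 1.* Suppose $\mu$ has no mass on $(-\infty,0)$. Its Stieltjes transform $m(x)$ is then positive and continuous for $x<0$, and tends to zero at $-\infty$. By (F2) it never equals $1/\kappa_*$, so it stays in $(0,1/\kappa_*)$. As $x\uparrow0$, we get $h\{m(x)\}=\rho\{1+xm(x)\}\to\rho$, and thus $\rho\le\rho_-$. With (F1), this proves (i).

Part (ii) follows from Lemma S1(i) and (3.1).

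For (iii), $h$ is strictly concave on $[0,1/\kappa_*)$ and $h(0)=0$. Its first crossing of the level $\rho$ is therefore a stable root. Half the Hessian of the loss has bounded norm with probability tending to 1. Its $\beta$-block is $A/n$, and the corresponding Schur complement is $S_{n,WW}$. Parts (i) and (ii) of Lemma S1 complete the proof. □

## 2 Proof of Theorem 2

The law $\mathcal C(\Omega)$ is that of ${\rm Re}\,\Omega+L_0S_0L_0^{\rm T}$, where $S_0\sim\mathcal C({\rm i}I)$ and $L_0L_0^{\rm T}={\rm Im}\,\Omega$. A principal submatrix of $S_0$ has law $\mathcal C({\rm i}I)$ in its own dimension (Brouwer, 1995, Property 2). Taking $L_0$ lower triangular shows that principal submatrices of a matrix Cauchy variable are matrix Cauchy, with the corresponding submatrix as parameter. We may therefore append an independent normal coordinate to $v$ if necessary, and assume that $k$ is even.

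The proof derives an exact formula for the law of $S_n$ (Steps 3 and 4) and passes to the limit in it (Steps 5 and 6). Steps 1 and 2 are preparatory. The symbol $c_n$ denotes positive constants that do not depend on the integration variables.

**Step 1: the saddle point.** Let $\ell(z)=\mathbb E\log|1+z\kappa|-\rho\log|z|$, and let $\ell_n$ be its empirical version with $p/n$ in place of $\rho$. On the circle $|z|=r$, regard $\ell$ as a function of $y=\cos(\arg z)$. Then
$$\partial_y\ell=r\,\mathbb E(\kappa|1+z\kappa|^{-2}),\qquad \partial_y^2\ell=-2r^2\,\mathbb E(\kappa^2|1+z\kappa|^{-4})\le-c, \tag{S.2.1}$$
locally uniformly in $r$. The same holds for $\ell_n$.

Off the real axis, $\ell$ is the real part of an analytic function whose derivative in $\log z$ is $h(z)-\rho$. So $t$ is a critical point of $\ell$. By (S.2.1), $t$ and $\bar t$ are the only maximizers on their circle, and
$$\mathbb E(\kappa|1+t\kappa|^{-2})=0,\qquad {\rm Re}\{th'(t)\}>0. \tag{S.2.2}$$
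In particular, $t$ is a simple root.

Let $\bar\ell(r)=\max_{|z|=r}\ell(z)$. It is convex in $\log r$, because $\ell$ is subharmonic away from zero. By (S.2.2), $t$ is a strict local minimizer of $\ell$ along its ray. Hence $\bar\ell(r)>\ell(t)$ for $r\ne|t|$ close to $|t|$, and by convexity for all $r\ne|t|$.

Fix a large $C_0$. For $r\in[1/C_0,C_0]$, choose a point $\tau_n(r)$ of modulus $r$, in a fixed compact subset of the lower half-plane, as follows.

For $r$ in a small fixed neighborhood of $|t|$, take the maximizer of $\ell_n$ on the lower semicircle. By (S.2.1), for large $n$ it lies near $t$, tends to $t$ if $r\to|t|$, and satisfies
$$\textstyle\sum_i\kappa_i|1+\tau_n(r)\kappa_i|^{-2}=0 . \tag{S.2.3}$$

For the remaining $r$, concavity in $y$ shows that the supremum of $\ell$ over the open semicircle equals $\bar\ell(r)$. By compactness, we can choose points with finitely many arguments at which $\ell\ge\ell(t)+c$.

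Thus, uniformly in $r$,
$$\ell_n\{\tau_n(r)\}\ge\ell(t)+\gamma(r)-o(1), \tag{S.2.4}$$
where $\gamma\ge0$ is bounded away from zero outside each neighborhood of $|t|$.

**Step 2: moments of determinants.** Let $A_0$ be a real symmetric $n\times n$ matrix and $\mathbf G_0$ an $n\times q$ standard Gaussian matrix, $q\le n$. With ${\rm CT}$ denoting the constant term in $z_1,\dots,z_k$,
$$\mathbb E\det(\mathbf G_0^{\rm T}A_0\mathbf G_0)^k=c_n\,{\rm CT}\Big[\prod_{j=1}^kz_j^{-q}\det(I+z_jA_0)\prod_{i\ne j}(1-z_i/z_j)^2\Big]. \tag{S.2.5}$$

To verify this, let $\mathsf P^{(\alpha)}_\lambda$ be the monic Jack polynomials. We have $\det(\mathbf G_0^{\rm T}A_0\mathbf G_0)^k=\mathsf P^{(2)}_{(k^q)}(A_0\mathbf G_0\mathbf G_0^{\rm T})$. The Haar average of $\mathsf P^{(2)}_\lambda(A_0OA_1O^{\rm T})$ over orthogonal $O$ is $\mathsf P^{(2)}_\lambda(A_0)\mathsf P^{(2)}_\lambda(A_1)/\mathsf P^{(2)}_\lambda(I)$ (Muirhead, 1982, Theorem 7.2.5). So the left side of (S.2.5) is a positive multiple of $\mathsf P^{(2)}_{(k^q)}(A_0)$.

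The right side is also such a multiple, by three facts from Macdonald (1995, Chapter VI). First, $\prod_j\det(I+z_jA_0)=\sum_\lambda\mathsf P_\lambda^{(2)}(A_0)\mathsf P_{\lambda'}^{(1/2)}(z)$. Second, the $\mathsf P^{(1/2)}$ are orthogonal on the torus for the weight $\prod_{i\ne j}(1-z_i/z_j)^2$. Third, $\mathsf P^{(1/2)}_{(q^k)}(z)=(z_1\cdots z_k)^q$.

Since $P_z$ has at most $n$ poles, there is a circle $\mathbb T_n$ around zero, with radius within $1/n$ of $|t_n|$, on which $\|P_z\|\le Cn^2$. Put $d_n(z)=z^{-p}\det(I+zK)$. With $z_j\in\mathbb T_n$ of argument $\phi_j$, define
$$\mathcal T_n[f]=\int_{[-\pi,\pi]^k}\prod_{j=1}^kz_j^k\,d_n(z_j)f(z_j)\prod_{i<j}|e^{{\rm i}\phi_i}-e^{{\rm i}\phi_j}|^4\,d\phi .$$
Let $\mathcal N$ be the union of two small fixed closed discs around $t$ and $\bar t$.

**Lemma S2.** For large $n$, $\mathcal T_n[1]>0$ and
$$|\mathcal T_n[f]|\le C\,\mathcal T_n[1]\big(\sup\nolimits_{\mathcal N}|f|+e^{-cn}\sup\nolimits_{\mathbb T_n}|f|\big)^k .$$
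Suppose $\sup_{\mathbb T_n}|f_n|\le n^C$ and $f_n\to f$ uniformly on $\mathcal N$, where $f$ is continuous and $f(\bar t)=\overline{f(t)}$. Then $\mathcal T_n[f_n]/\mathcal T_n[1]\to|f(t)|^k$.

*Proof.* At the point of $\mathbb T_n$ with the same argument as $t_n$, we have $\ell_n=\ell_n(t_n)+O(1/n)$ and $\partial_y\ell_n=O(1/n)$. By (S.2.1), on all of $\mathbb T_n$,
$$|d_n(z)|\le C|d_n(t_n)|\exp[-cn\,{\rm dist}(z,\{t_n,\bar t_n\})^2].$$
At argument $\arg t_n+y/\sqrt n$, the ratio $d_n(z)/d_n(t_n)$ tends to $\exp\{-th'(t)y^2/2\}$.

Split the integral according to the number $l$ of variables in the lower half-plane. Apart from the factor involving $f$ in the lemma, this part is at most
$$C|d_n(t_n)|^k\,n^{-k/2-l(l-1)-(k-l)(k-l-1)} .$$
The exponent is largest only at $l=k/2$. For that value, the rescaled integral converges by dominated convergence, and the limits from the two half-planes are complex conjugates. The result is a positive constant times
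$$|f(t)|^k\,\Big|\int_{\mathbb R^{k/2}}e^{-th'(t)|y|^2/2}\prod_{i<j}(y_i-y_j)^4\,dy\Big|^2 .$$
By scaling and analytic continuation, the last integral is a nonzero multiple of a power of $th'(t)$. Comparison with $f=1$ proves all the claims. □

**Step 3: the law of the residuals.** Put $F=\mathbf GB$, $R=V-F$ and $N=KR$. Then $\mathbf G^{\rm T}N=0$, $F^{\rm T}N=0$ and $S_n=V^{\rm T}KR=R^{\rm T}KR$. Let
$$\mathcal E=\{x\in\mathbb R^n:Kx=x,\ V^{\rm T}x=0\}.$$
Its dimension satisfies $\dim\mathcal E/n\to\mathbb P(D=Z)>0$. Let $\mathcal O$ be the set of $R$ whose projection on $\mathcal E$ has rank $k$. On $\mathcal O$, the matrices $F$, $N$ and $B$ have rank $k$.

The map $R\mapsto F^{\rm T}N=V^{\rm T}KR-R^{\rm T}KR$ is a submersion on $\mathcal O$. Indeed, its antisymmetric part is linear and onto, and variations within $\mathcal E$ produce every symmetric matrix. For a submersion $\Phi$, write $\delta(\Phi)$ for surface measure on $\{\Phi=0\}$ divided by the normal Jacobian of $\Phi$. All manipulations of these measures below are instances of the coarea formula.

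The equation $\mathbf G^{\rm T}K(V-\mathbf GB)=0$ almost surely has a unique solution $B$, with Jacobian $(\det A)^k$. On $\{R\in\mathcal O\}$, the joint law of $(\mathbf G,B)$ is therefore
$$c_n(\det A)^k\,\delta\{\mathbf G^{\rm T}K(V-\mathbf GB)\}\,e^{-|\mathbf G|^2/2}\,d\mathbf G\,dB .$$

For fixed $B$, rotate the columns of $\mathbf G$ into $[F(B^{\rm T}B)^{-1/2},\mathbf G_0]$, where $\mathbf G_0$ has $p-k$ columns. The constraint $\mathbf G_0^{\rm T}N=0$ contributes $\det(N^{\rm T}N)^{-(p-k)/2}$ and replaces $\mathbf G_0$ by $\Pi\mathbf G_0$, where $\Pi$ projects on the orthogonal complement of the columns of $N$.

The density of $F$, the remaining constraint and $(\det A)^k$ contribute the powers $-n/2$, $k/2$ and $-k$ of $\det(B^{\rm T}B)$. The substitution $B=B'(F^{\rm T}F)^{1/2}$ gives
$$\int\det(B^{\rm T}B)^{-(n+k)/2}e^{-{\rm tr}\{(B^{\rm T}B)^{-1}F^{\rm T}F\}/2}\,dB=c_n\det(F^{\rm T}F)^{-(n-p+k)/2}.$$
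Hence the law of $R$ on $\mathcal O$ is
$$c_n\frac{\mathbb E\det([F,\Pi\mathbf G_0]^{\rm T}K[F,\Pi\mathbf G_0])^k}{\det(F^{\rm T}F)^{(n-p+k)/2}\det(N^{\rm T}N)^{(p-k)/2}}\,\delta(F^{\rm T}N)\,dR . \tag{S.2.6}$$

To evaluate the numerator, write $S=V^{\rm T}KR$. On the constraint set, $F^{\rm T}K\Pi=V^{\rm T}K\Pi$ and $F^{\rm T}KF=\Gamma:=V^{\rm T}KV-S$. For invertible $\Gamma$, the determinant equals $\det\Gamma\,\det(\mathbf G_0^{\rm T}A_0\mathbf G_0)$, with $A_0=\Pi(K-KV\Gamma^{-1}V^{\rm T}K)\Pi$. Taking Schur complements in two orders gives
$$\det(N^{\rm T}N)\det\Gamma\,\det(I+zA_0)=\det\begin{pmatrix}I+zK&KV&N\\ zV^{\rm T}K&\Gamma&0\\-N^{\rm T}&0&0\end{pmatrix}=\det(I+zK)\,\chi_0(z),$$
where
$$\chi_0(z)=\det\begin{pmatrix}\Omega_n(z)-S&-zV^{\rm T}K^2P_zR\\ R^{\rm T}K^2P_zV&R^{\rm T}K^2P_zR\end{pmatrix}.$$
Apply (S.2.5) with $q=p-k$, and extend to singular $\Gamma$ by continuity. Then (S.2.6) becomes
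$$c_n\det(F^{\rm T}F)^{-(n-p+k)/2}\det(N^{\rm T}N)^{-(p+k)/2}\,\mathcal T_n[\chi_0]\,\delta(F^{\rm T}N)\,dR . \tag{S.2.7}$$

**Step 4: a Gaussian representation.** Two auxiliary matrices remove the determinant powers in (S.2.7). Given $R$, draw independent Wishart matrices
$$\Lambda_1\sim\mathcal W_k\{n-p+k,(F^{\rm T}F)^{-1}\},\qquad \Lambda_2\sim\mathcal W_k\{p+k,(N^{\rm T}N)^{-1}\}.$$
Write $\Lambda_1=aa^{\rm T}$ and $\Lambda_2=a\,{\rm diag}(r_j^2)\,a^{\rm T}$ with $r_j>0$, choosing the order and signs of the columns of $a$ uniformly at random. The Jacobian is a constant times $|\det a|^{k+2}\Delta(r)\prod_jr_j$, where $\Delta(r)=\prod_{i<j}|r_i^2-r_j^2|$ (Anderson, 2003, Section 13.2). The joint law of $(R,a,r)$ is thus (S.2.7) with its two determinant powers replaced by
$$|\det a|^{n+k}\Delta(r)\prod_jr_j^p\exp\{-(|Fa_j|^2+r_j^2|Na_j|^2)/2\},$$
where subscripts denote columns.

Put $x=Ra$ and $b=V^{\rm T}Kx=Sa$. Then $dR=|\det a|^{-n}dx$ and $\delta(F^{\rm T}N)=|\det a|^{2k}\delta(a^{\rm T}b-x^{\rm T}Kx)$. The total power of $|\det a|$ is $3k$. Since $\mathcal T_n$ is homogeneous of even degree $k$, this power is absorbed by replacing $\chi_0$ with $(\det a)^3\chi_0=n^k\chi$, where
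$$\chi(z)=\det\begin{pmatrix}\Omega_n(z)a-b&-zV^{\rm T}K^2P_zx/\sqrt n\\ x^{\rm T}K^2P_zVa/\sqrt n&x^{\rm T}K^2P_zx/n\end{pmatrix}.$$

Restrict $r$ to $[1/C_0,C_0]^k$ and let $\tau_j=\tau_n(r_j)$. The constraint gives $(Va_j-x_j)^{\rm T}Kx_j=0$, so
$$|Fa_j|^2+r_j^2|Na_j|^2=|Va_j-(I+\tau_jK)x_j|^2 . \tag{S.2.8}$$
Put $\Sigma_j={\rm diag}(|1+\tau_j\kappa_i|^{-2})$ and $H_j=V^{\rm T}K^2\Sigma_jV$. The right side of (S.2.8) equals
$$({\rm Im}\,\tau_j)^2a_j^{\rm T}H_ja_j+\{x_j-({\rm Re}\,P_{\tau_j})Va_j\}^{\rm T}\Sigma_j^{-1}\{x_j-({\rm Re}\,P_{\tau_j})Va_j\}.$$
This form is positive definite in $(a_j,x_j)$ because $\tau_j$ is not real. Let $\mathbb P_r$ be the centered Gaussian law of $(a,x)$ with independent columns and these precision forms.

Under $\mathbb P_r$, given $a_j$, we have $b_j\sim N\{{\rm Re}\,\Omega_n(\tau_j)a_j,H_j\}$. Also ${\rm Im}\,\Omega_n(\tau_j)=-({\rm Im}\,\tau_j)H_j$. Hence $(a,b)$ has the density
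$$\varphi_r(a,b)\propto\exp\Big[-\frac12\sum_j\{b_j-\Omega_n(\tau_j)a_j\}^*H_j^{-1}\{b_j-\Omega_n(\tau_j)a_j\}\Big].$$

Split $x=x_{\mathcal E}+x_\perp$ along $\mathcal E$ and its orthogonal complement. The component $x_{\mathcal E}$ enters the constraint and $\chi$ only through $\Psi=x_{\mathcal E}^{\rm T}x_{\mathcal E}$. Under $\mathbb P_r$, this matrix is independent of $(a,x_\perp)$ and has law $\mathcal W_k\{\dim\mathcal E,{\rm diag}(|1+\tau_j|^{-2})\}$. Let $\varpi_r$ be the density of $(\Psi-\mathbb E_r\Psi)/\sqrt n$.

The antisymmetric part of the constraint says that $S=ba^{-1}$ is symmetric. It gives $\delta(a^{\rm T}b-b^{\rm T}a)\,db=c|\det a|\,dS$. The symmetric part sets $\Psi$ equal to $\Psi^\circ=a^{\rm T}Sa-x_\perp^{\rm T}Kx_\perp$. Let $\chi^\circ$ denote $\chi$ with this value substituted. On $\{R\in\mathcal O\}$, the joint density of $(r,a,S_n)$ is therefore exactly
$$c_n\,m_n(r)\,J_{n,r}(a,S), \tag{S.2.9}$$
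where $m_n$ collects $\Delta(r)$, the factors $r_j^p$ and the Gaussian normalizing constants:
$$m_n(r)=\Delta(r)\prod_je^{-n\ell_n(\tau_j)}\det\{({\rm Im}\,\tau_j)^2H_j\}^{-1/2},$$
$$J_{n,r}(a,S)=|\det a|\,\varphi_r(a,Sa)\;\mathbb E_r\Big[\varpi_r\Big(\frac{\Psi^\circ-\mathbb E_r\Psi}{\sqrt n}\Big)\frac{\mathcal T_n[\chi^\circ]}{\mathcal T_n[1]}\ \Big|\ a,\ b=Sa\Big].$$

**Step 5: the limit of $J_{n,r}$.** Given $(a,b)$, the matrix $x$ has the law of $\xi+e$, where the columns $\xi_j\sim N(0,\Sigma_j)$ are independent and
$$e_j=({\rm Re}\,P_{\tau_j})Va_j+\Sigma_jKVH_j^{-1}\{b_j-{\rm Re}\,\Omega_n(\tau_j)a_j-V^{\rm T}K\xi_j\}.$$
The columns of $e$ lie in a deterministic subspace of $\mathcal E^\perp$ of bounded dimension, and $|e|\le C(|a|+|b|+|V^{\rm T}K\xi|)$. Thus all conditional moments of $|x_\perp|/\sqrt n$ are bounded by polynomials in $|a|+|b|$.

On $\mathcal N$, we have $|\chi^\circ|\le C(1+|a|+|b|+|x_\perp|/\sqrt n)^C$. On $\mathbb T_n$, the same bound holds with an additional factor $n^C$. The local limit theorem for Wishart densities shows that $\varpi_r\le C$. By Lemma S2, uniformly in $r\in[1/C_0,C_0]^k$,
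$$0\le J_{n,r}(a,S)\le C|\det a|\exp\{-c(|a|^2+|Sa|^2)\}. \tag{S.2.10}$$
This bound is integrable, since its integral over $a$ is a multiple of $\det(I+S^2)^{-(k+1)/2}$.

Now fix $(a,S)$, and let $r$ vary with $n$ so that every $r_j\to|t|$. Then $\varpi_r$ converges uniformly to a nondegenerate normal density. Writing $\xi_{(i)}$ for the $i$th row of $\xi$ as a column vector,
$$x_\perp^{\rm T}Kx_\perp=\sum_{i:\kappa_i\ne1}\kappa_i\xi_{(i)}\xi_{(i)}^{\rm T}+O_p(1).$$
By (S.2.3), the sum has mean $-\mathbb E_r\Psi+O(1)$. By the central limit theorem, $(\Psi^\circ-\mathbb E_r\Psi)/\sqrt n$ has a centered normal limit, which depends neither on $(a,S)$ nor on the sequence $r$. Hence the expectation of the factor $\varpi_r$ tends to a positive constant.

Uniformly on $\mathcal N$ and in probability, the off-diagonal blocks of $\chi^\circ$ tend to zero. Its lower right block tends to $g(z)I_k$, where
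$$g(z)=\mathbb E\{\kappa^2(1+z\kappa)^{-1}|1+t\kappa|^{-2}\}.$$
Here pointwise convergence follows from variance bounds, and uniformity from equicontinuity in $z$. Partial fractions and (S.2.2) give $g(t)=-h'(t)/(t-\bar t)\ne0$. Write $\Omega=\Omega(t)$. Lemma S2 shows that, in probability,
$$\mathcal T_n[\chi^\circ]/\mathcal T_n[1]\to|g(t)|^{k^2}\,|\det a|^k\,|\det(S-\Omega)|^k .$$
The moment bounds above give uniform integrability. Therefore $J_{n,r}$ converges pointwise, and by (S.2.10) in $L^1$, to
$$J(a,S)=c\,|\det a|^{k+1}|\det(S-\Omega)|^k\exp\{-{\rm tr}(a^{\rm T}M_Sa)/2\}.$$
In this formula $H_0=\mathbb E(\kappa^2|1+t\kappa|^{-2}vv^{\rm T})$ and $M_S=(S-\bar\Omega)H_0^{-1}(S-\Omega)$.

The matrix $M_S$ is real, because ${\rm Im}\,\Omega$ is a multiple of $H_0$. Its determinant is $|\det(S-\Omega)|^2/\det H_0$. Integrating over $a$ gives
$$\int J(a,S)\,da=c\,|\det(S-\Omega)|^k(\det M_S)^{-(2k+1)/2}=c\,|\det(S-\Omega)|^{-(k+1)}, \tag{S.2.11}$$
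which is proportional to the density of $\mathcal C(\Omega)$.

**Step 6: concentration of $r$.** The integral of (S.2.9) is positive for large $n$, so $\mathbb P(R\in\mathcal O)>0$. The complementary event is the zero set of a rational function of $\mathbf G$. Hence $\mathbb P(R\in\mathcal O)=1$.

Let $\Pi_{\mathbf G}$ be the orthogonal projection on the column space of $\mathbf G$. Then $(I-\Pi_{\mathbf G})R=(I-\Pi_{\mathbf G})V$ and $\Pi_{\mathbf G}KF=\Pi_{\mathbf G}KV$. This space is uniformly distributed, so with probability tending to 1, $|Ry|\ge c|y|$ and $|Fy|\ge c|y|$ for all $y\in\mathbb R^k$. Since $|Fy+Ry|\le C|y|$, it follows that
$$cF^{\rm T}F\preceq N^{\rm T}N\preceq CF^{\rm T}F .$$
By the law of large numbers, $\Lambda_1$ and $\Lambda_2$ are comparable to $n(F^{\rm T}F)^{-1}$ and $n(N^{\rm T}N)^{-1}$. The $r_j^2$ are the eigenvalues of $\Lambda_1^{-1}\Lambda_2$. Thus, for $C_0$ large enough, $r\in[1/C_0,C_0]^k$ with probability tending to 1.

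By Step 5, the set $\{\max_j|r_j-|t||\le1/n\}$ has probability at least $c_ne^{-nk\ell(t)-o(n)}$. So the constant in (S.2.9) satisfies $c_n\le e^{nk\ell(t)+o(n)}$. By (S.2.4) and (S.2.10), the part of $[1/C_0,C_0]^k$ where some $r_j$ is at a fixed positive distance from $|t|$ has exponentially small probability. Hence $r_j\to|t|$ in probability for every $j$.

Given $r$, the density of $(a,S_n)$ is proportional to $J_{n,r}$. Step 5 applies along every sequence with $r_j\to|t|$. Therefore $(a,S_n)$ converges in total variation to the law with density proportional to $J$. With (S.2.11), this proves the convergence of $S_n$ conditionally, and hence unconditionally. The limit of $\hat\theta$ follows from (3.1).

Finally, $a$ and $a^{-1}$ are both $O_p(1)$. With probability tending to 1, $F^{\rm T}F=B^{\rm T}\mathbf G^{\rm T}\mathbf GB$ is comparable to $n(aa^{\rm T})^{-1}$, and $\mathbf G^{\rm T}\mathbf G$ is comparable to $nI$. So $B^{\rm T}B$ and its inverse are $O_p(1)$. The claim about $\hat\beta$ follows from (3.1). □

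## 3 Proof of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The map $S\mapsto-S^{-1}$ has Jacobian $|\det S|^{-(k+1)}$, so it sends $\mathcal C(\Omega)$ to $\mathcal C(-\Omega^{-1})$. A Schur complement is the inverse of a principal submatrix of the inverse. Hence the limit of $\hat\theta_j-\theta_{0,j}$ is $S_{12}/S_{11}$ with $S\sim\mathcal C(\omega)$.

Write $S={\rm Re}\,\omega+L_0S_0L_0^{\rm T}$ with $L_0$ lower triangular and $S_0\sim\mathcal C({\rm i}I_2)$. Integrating out $S_{0,22}$ shows that $(S_{0,11},S_{0,12})$ has density proportional to
$$(1+x^2)^{-3/2}\{1+y^2/(1+x^2)\}^{-2}.$$
So $S_{0,11}=\tan\phi$ and $S_{0,12}=T_3/(\sqrt3\cos\phi)$, where $\phi$ is uniform on $(-\pi/2,\pi/2)$ and independent of $T_3$. This gives
$$\frac{S_{12}}{S_{11}}=\frac{{\rm Re}(e^{-{\rm i}\phi}\omega_{12})+\{\det({\rm Im}\,\omega)/3\}^{1/2}T_3}{{\rm Re}(e^{-{\rm i}\phi}\omega_{11})}.$$
Take $T_1=\tan(\phi-\arg\omega_{11})$ and use the symmetry of $T_3$. □

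*Proof of Proposition 1.* The function $\bar\ell$ of Step 1 is continuous and tends to infinity at 0 and $\infty$. Let $r$ minimize it. By (S.2.1), $\ell$ has a unique maximizer $z$ on the closed lower semicircle of radius $r$.

Suppose $-1/z$ lies in the support of $\kappa$. If $z<0$, then $z=-1$ and $\ell(z)=-\infty$. If $z>0$, the hypothesis gives $\partial_y\ell\to-\infty$ as $y\uparrow1$. Both cases contradict maximality, so $\ell$ is smooth near $z$.

By uniqueness and upper semicontinuity, the maximizers on nearby circles tend to $z$. Hence $\bar\ell$ is differentiable at $r$, with derivative equal to the radial derivative of $\ell$ at $z$. So $z$ is a critical point of $\ell$, that is, $h(z)=\rho$. If $z$ is real, maximality in the angle gives $zh'(z)\ge0$. Equality occurs for at most countably many $\rho$, because the zeros of $h'$ are isolated.

Finally, the hypothesis gives $h'(z)\to-\infty$ as $z\uparrow1/\kappa_*$. Thus $\rho_-$ is attained at an interior point, where $h''<0$. For slightly larger $\rho$, this double root splits into two non-real roots. □

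## 4 Proof of Theorems 3 and 4

*Proof of Theorem 3.* We first check that both choices of $u$ satisfy $u\le1\le\mathbb Eu^2/\mathbb Eu$. For $\kappa$, this follows from $\mathbb E\kappa\le\mathbb P(\kappa=1)\le\mathbb E\kappa^2$. For $u^*$, direct calculation gives $\mathbb E(u^*)^2=\mathbb Eu^*$. Moreover, $\mathbb E\{(\kappa^{(1)})^2\mid U\}\ge q_1/\pi$, so $u^*\le(q_1-q_0)/q_1\le1$ when $D=Z=1$. The case $D=Z=0$ is symmetric, and $u^*<0$ otherwise.

Let $t=\rho/\mathbb Eu$. The condition on $\rho$ gives $t<1$, so $w=u/(1-tu)$ is bounded and $1+tw=(1-tu)^{-1}\ge c$. Further,
$$h_w(t)=t\,\mathbb Eu=\rho,\qquad h_w'(t)=\mathbb Eu-t\,\mathbb Eu^2>0 .$$
Hence $t$ is a stable root, with $\nu=\rho/\{(\mathbb Eu)^2-\rho\,\mathbb Eu^2\}$.

For the weights (3.3), the number $t_n=p/\sum_ju_j$ solves $h_n(t_n)=p/n$, and $\Omega_n(t_n)=n^{-1}\sum_iu_iv_iv_i^{\rm T}$. Parts (i) and (ii) of Lemma S1, with (2.2), give $S_{n,WW}\to M_u$ and strong convexity. Next,
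$$\sqrt n\,S_{n,W\varepsilon}=n^{-1/2}\sum_iu_iW_i\varepsilon_i+\sqrt n\,\{S_n-\Omega_n(t_n)\}_{W\varepsilon}.$$
By (2.2), the first term converges to $N\{0,\mathbb E(u^2\varepsilon^2WW^{\rm T})\}$. By Lemma S1(iii), the conditional law of the second term converges to $N\{0,\nu(H_{\varepsilon\varepsilon}H_{WW}+H_{W\varepsilon}H_{\varepsilon W})\}$. This limit is nonrandom, so the two terms are asymptotically independent. Apply (3.1). □

*Proof of Theorem 4.* If $\rho<\rho^*$, take $w=u^*/(1-tu^*)$ with $t=\rho/\rho^*$. As just shown, $t$ is a stable root and $1+tw>0$. Parts (i) and (ii) of Lemma S1, with (2.2), give (a).

Conversely, let $w$ satisfy (a). By strong convexity and (F1), $\mu$ is supported in $[c,\infty)$. By (F2) at $x=0$, there is a stable root $t>0$. Put $u=w/(1+tw)$. Consistency, Lemma S1(i) and (3.1) force $\mathbb E(uW\varepsilon)=0$ under every admissible outcome law.

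Adding a small bounded function of $U$ to the outcomes of always-takers gives another admissible law with the same $\theta_0$. Since $W$ contains a constant,
$$q_0\{\pi\,u(1,1,U)+(1-\pi)\,u(0,1,U)\}=0\quad\text{almost surely},$$
where the arguments of $u$ are $(Z,D,U)$. Where $q_0=0$, the cell $(Z,D)=(0,1)$ has probability zero. Thus in all cases $Du=\phi_1(U)\kappa^{(1)}$ almost surely, for some bounded $\phi_1$. The same argument for never-takers gives $(1-D)u=\phi_0(U)\kappa^{(0)}$.

It follows that $\mathbb E(uu^*)=\mathbb Eu$. The Cauchy–Schwarz inequality then gives $(\mathbb Eu)^2\le\rho^*\,\mathbb Eu^2$. Finally, $\rho=t\,\mathbb Eu$, and stability reads $th_w'(t)=\rho-t^2\mathbb Eu^2>0$. Therefore
$$\rho^2=t^2(\mathbb Eu)^2\le\rho^*\,t^2\,\mathbb Eu^2<\rho^*\rho ,$$
which is (b). □
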